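\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\BM}{\mathbb{B}}

\title{\bf The Exact Detection Boundary For Multiple-Change-Point Tests Under The Invariance Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The locally self-normalized test of Cheng and Chan is valid for stationary noise obeying the invariance principle, and is known to be consistent when some change is isolated by a fixed fraction of the sample. We determine what can be detected under the same assumption. For changes of sizes $\Delta_j$ and spacings $\ell_j$, define the energy as $\sum_j\ell_j^2\Delta_j^2/(n\sigma^2)$. Alternatives with at most $M_n=o(n)$ changes and energy at least $\rho_n$ are detectable by some valid test if and only if $\rho_n\to\infty$ and $\liminf\rho_n/\min(M_n,\log n)>0$. A statistic with no trimming parameter, a pivotal null limit and linear computing cost attains this rate for any unknown number of changes up to $n^{1-\eta}$. We also give a necessary and sufficient condition for arbitrary weightings of the spacings, higher moments and long-range dependence.
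\end{abstract}

\section{Introduction}

Whether the mean of a time series stays constant is a basic question of statistical inference. For at most one change point (CP), the classical answer is the cumulative sum (CUSUM) test. When several CPs may be present, their effects on the global CUSUM process can cancel. One remedy is to add up one-CP statistics over a prescribed number of segments (Antoch and Jaru\v{s}kov\'a, 2013). Another is to scan local windows of many widths; see Ra\v{c}kauskas and Suquet (2004), K\"ohne and Mies (2025) and Kutta et al.\ (2025). The gains of these scans on short windows rest on tail or H\"older-type conditions that go beyond the ordinary invariance principle.

Self-normalization (Lobato, 2001; Shao and Zhang, 2010) needs only the invariance principle and involves no bandwidth. Zhang and Lavitas (2018), Zhao et al.\ (2022) and Cheng and Chan (2024) adapted it to an unknown number of CPs. All three discard windows shorter than $\epsilon n$, where $n$ is the sample size and $\epsilon>0$ is fixed, and their guarantees concern CPs separated by at least that distance. Heinrichs and Mies (2026) recently removed the trimming and allowed non-stationary noise. Their test is conservative, and their consistency theorem concerns a fixed step function. These results leave open how small, close and numerous the changes can be if a test is to be valid under the invariance principle alone.

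In this paper, we answer that question with a necessary and sufficient condition. We first improve the main theorem of Cheng and Chan (2024). Under their noise assumption, we construct an asymptotically pivotal statistic that needs no minimal spacing and accumulates evidence over a growing number of CPs. It detects even some signals that leave the weak limit of the CUSUM process unchanged. We then prove that no valid test, self-normalized or not, has a better detection boundary. All results are asymptotic.

Section \ref{sec:review} states the model and the theorem to be improved. Section \ref{sec:main} gives the new statistic and the boundary. Section \ref{sec:general} contains the general characterization, with applications to one distinguished CP, higher moments and long-range dependence. Related work and computation are discussed in Section \ref{sec:discussion}. The proofs are in the appendices.

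\section{Review of local self-normalization}\label{sec:review}

We observe $X_i=\mu_i+Z_i$ for $i=1,\ldots,n$. The deterministic vector $\mu=(\mu_1,\ldots,\mu_n)$ may depend on $n$. The noise $Z=\{Z_i:i\in\mathbb Z\}$ is a single strictly stationary sequence with mean zero and partial sums $S_m=Z_1+\cdots+Z_m$. Let $k_1<\cdots<k_M$ be the indices $k$ with $\mu_{k+1}\ne\mu_k$, and put $k_0=0$ and $k_{M+1}=n$. The size and the spacing of the $j$th CP are
\[
\Delta_j=\mu_{k_j+1}-\mu_{k_j},\qquad \ell_j=\min(k_j-k_{j-1},\,k_{j+1}-k_j).
\]
We test $H_0:M=0$ against $H_{\ge1}:M\ge1$, under the assumption used by Cheng and Chan (2024).

\begin{assumption}\label{as:fclt}
The limit $\sigma^2=\lim_n\operatorname{Var}(S_n)/n$ exists in $(0,\infty)$, and $n^{-1/2}S_{\lfloor n\cdot\rfloor}\Rightarrow\sigma\BM$ in $D[0,1]$, where $\BM$ is a standard Brownian motion.
\end{assumption}

For a symmetric window, Cheng and Chan divide the squared CUSUM contrast between its halves by a self-normalizer computed within the halves. They maximize this ratio over half-widths of at least $\lfloor\epsilon n\rfloor$ and average over the centers. Denote the result by $T_n^{(C)}$. Their Theorems 3.1 and 3.2 state that $T_n^{(C)}$ has a pivotal limit under $H_0$, and that it diverges if some $j$ satisfies
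\begin{equation}\label{eq:old}
\ell_j>\epsilon n
\end{equation}
and $|\Delta_j|$ is either bounded away from zero or of order $n^{-\gamma}$ with $0\le\gamma<1/2$.

\section{Untrimmed statistic and the detection boundary}\label{sec:main}

We measure the signal by its \emph{energy}
\begin{equation}\label{eq:energy}
\mathcal E_n=\sum_{j=1}^M\frac{\ell_j}{n}\cdot\frac{\ell_j\Delta_j^2}{\sigma^2}.
\end{equation}
The second factor is the usual signal-to-noise ratio of the $j$th CP. Since $\sum_j\ell_j\le n$, the energy is a time average of these ratios.

Let $\xi(x)$, $0\le x\le n$, interpolate the partial sums $\xi(k)=X_1+\cdots+X_k$ linearly. The CUSUM process is $C_n(t)=n^{-1/2}\{\xi(nt)-t\xi(n)\}$. A \emph{window} is a pair $(t,\delta)$ with half-width $\delta\in\{1/2,1/4,\ldots\}$ and center $t\in\{\delta,2\delta,\ldots,1-\delta\}$. Let $\mathcal W_n$ be the set of windows with $n\delta>1/6$, and write
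\[
\nabla_{t,\delta}f=f(t+\delta)-2f(t)+f(t-\delta).
\]
Thus $n^{1/2}\nabla_{t,\delta}C_n$ is the sum of the data over the right half of the window minus the sum over the left half. A \emph{packing} is a finite, possibly empty, set $A$ of windows whose intervals $(t-\delta,t+\delta)$ are disjoint.

The normalizer is built from the same contrasts. Let $z$ be the upper quartile of $N(0,1)$. Define $V_n$ as the lower weighted median of the values
\begin{equation}\label{eq:V}
\frac{(\nabla_{t,\delta}C_n)^2}{2z^2\delta}\quad\text{with weights}\quad\frac{\delta}{\log(n\delta)},\qquad (t,\delta)\in\mathcal W_n,\quad n\delta\ge2 .
\end{equation}
For a constant $\lambda>0$, the test statistic is
\begin{equation}\label{eq:T}
T_n=\frac{\max_{0\le t\le1}C_n(t)^2}{V_n}
+\max_{A}\Bigg\{\sum_{(t,\delta)\in A}\frac{(\nabla_{t,\delta}C_n)^2}{V_n}-\lambda\min(|A|,\log n)\Bigg\},
\end{equation}
where $A$ ranges over the packings contained in $\mathcal W_n$. We set $T_n=0$ if $V_n=0$. The statistic is location and scale invariant. Its penalty stops growing once $\log n$ windows have been selected, which lets many weak changes contribute together.

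\begin{theorem}[Limiting distribution and consistency]\label{thm:test}
Let Assumption \ref{as:fclt} hold and fix $\lambda>0$.

(i) Under $H_0$, the statistic $T_n$ converges in distribution to
\[
\mathbb T_\lambda=\max_{0\le t\le1}\{\BM(t)-t\BM(1)\}^2+\sup_A\sum_{(t,\delta)\in A}\{(\nabla_{t,\delta}\BM)^2-\lambda\},
\]
where $A$ ranges over all packings. The limit is finite and has a continuous distribution function.

(ii) Under $H_{\ge1}$, suppose that $M\le n^{1-\eta}$ for some $\eta>0$. Then $T_n\to\infty$ in probability if either of the following holds:
\begin{itemize}
\item[(a)] $n^{-1/2}\max_k|\sum_{i\le k}(\mu_i-\bar\mu)|\to\infty$, where $\bar\mu=n^{-1}\sum_i\mu_i$;
\item[(b)] $\mathcal E_n\to\infty$, and $\mathcal E_n\ge150\lambda\min(M,\log n)$ for all large $n$.
\end{itemize}
\end{theorem}

For every $\lambda$, the test is therefore consistent whenever $\mathcal E_n/\min(M,\log n)\to\infty$. Neither $M$ nor $\eta$ has to be known. Condition (a) holds if $\max_j\ell_j|\Delta_j|/\sqrt n\to\infty$, because $\ell_j\Delta_j$ is a second difference of the partial sums of $\mu$. This already removes \eqref{eq:old}. Condition (b) goes further, as it does not require any single CP to stand out.

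For example, let the mean alternate between $0$ and $\Delta$ at $M\asymp n^\gamma$ equally spaced CPs, where $0<\gamma<1$. Condition \eqref{eq:old} fails. The CUSUM test with known $\sigma$ needs $\Delta^2\gg M^2/n$, whereas $T_n$ needs only $\Delta^2\gg(M\log n)/n$. If $\Delta$ is fixed and $\gamma>1/2$, then $C_n$ has the same weak limit as under $H_0$, and yet $T_n\to\infty$.

To show that (b) is the right condition, we compare with all tests.

\begin{definition}\label{def:detect}
Fix $\alpha\in(0,1)$. An alternative $\mu/\sigma\in\Theta_n$ is \emph{detectable} over a class of noise sequences if there are tests $\phi_n:\mathbb R^n\to[0,1]$ such that, for every noise in the class,
\[
\limsup_n\E\phi_n(X)\le\alpha\ \text{ under }H_0
\qquad\text{and}\qquad
\inf_{\mu/\sigma\in\Theta_n}\E\phi_n(X)\to1 .
\]
We call the first property validity and the second consistency. The tests may depend on $\Theta_n$, but not on the law of the noise.
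\end{definition}

\begin{theorem}[Exact detection boundary]\label{thm:boundary}
Let $3\le M_n=o(n)$ be integers and let $\rho_n>0$. The alternative $\{M\le M_n,\ \mathcal E_n\ge\rho_n\}$ is detectable under Assumption \ref{as:fclt} if and only if
\begin{equation}\label{eq:boundary}
\rho_n\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\rho_n}{\min(M_n,\log n)}>0 .
\end{equation}
If the first condition holds and the second fails, then every consistent sequence of tests has $\limsup_n\E\phi_n(Z)=1$ for some ergodic noise $Z$ satisfying Assumption \ref{as:fclt}.
\end{theorem}

When $M_n\le n^{1-\eta}$, every alternative satisfying \eqref{eq:boundary} is detected by $T_n$ with a small enough $\lambda$. The two terms of the minimum reflect the two parts of Assumption \ref{as:fclt}. Continuity of the limit allows the noise only a few contrasts of order $\sqrt n$, which gives the term $M_n$. Convergence of the variance controls the mean squared contrast at each of about $\log_2n$ widths, which gives the term $\log n$.

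\begin{remark}[Pooled normalizer]
Unlike a classical self-normalizer, $V_n$ has a degenerate limit, namely $\sigma^2$. Some use of short windows is unavoidable when $M\to\infty$. To see this, draw the levels of $M+1=o(n)$ equal segments independently from a centered normal law with variance at least one. After rescaling, $C_n$ converges to a Brownian bridge. Any fixed scale-invariant functional of $C_n$ that is almost surely continuous at the bridge then keeps its null limit, however large the changes are.
\end{remark}

\begin{remark}[Number of CPs]
For a scale-invariant test, an energy condition must come with some bound on $M$. Indeed, Gaussian white noise plus a mean vector drawn from Gaussian white noise of huge variance is again Gaussian white noise. The consistency proof of Cheng and Chan uses only the isolated CP in \eqref{eq:old}, and so needs no such bound. This case is retained by $T_n+T_n^{(C)}$. Its two terms converge jointly to a pivotal limit under $H_0$, and it diverges when either term does.
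\end{remark}

\section{General framework for detectability}\label{sec:general}

Theorem \ref{thm:boundary} is special in two respects. First, the noise may have more moments or long memory. For $p\ge2$ and $1/2\le H<1$, let $\mathcal Z_{p,H}$ be the class of strictly stationary zero-mean sequences such that, for some $\sigma\in(0,\infty)$,
\[
n^{-H}S_{\lfloor n\cdot\rfloor}\Rightarrow\sigma\BM_H
\qquad\text{and}\qquad
\{|n^{-H}S_n|^p:n\ge1\}\ \text{is uniformly integrable}.
\]
Here $\BM_H$ is a standard fractional Brownian motion. Given the weak limit, the second condition amounts to finiteness of the $p$th absolute moments and their convergence to that of the limit. Hence $\mathcal Z_{2,1/2}$ is exactly the class in Assumption \ref{as:fclt}.

Second, one may wish to favor some spacings over others. Let $w_{n,r}\ge0$ be arbitrary weights, not all zero, indexed by the integers $r\ge0$ with $2^r\le n/2$. Define
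\begin{equation}\label{eq:wenergy}
\mathcal E_n^{(w)}=\sum_{j=1}^M\ \max_{r:\,2^r\le\ell_j}\ w_{n,r}\,\frac{2^r}{n}\bigg(\frac{2^{r(1-H)}|\Delta_j|}{\sigma}\bigg)^p .
\end{equation}
If $pH>1$, let $\kappa_n$ be the sum of all the weights. If $pH=1$, that is, under Assumption \ref{as:fclt}, let $\kappa_n$ be the sum of the $M_n$ largest weights, or of all of them if there are fewer.

\begin{theorem}[Necessary and sufficient condition]\label{thm:general}
Let $3\le M_n=o(n)$. The alternative $\{M\le M_n,\ \mathcal E_n^{(w)}\ge1\}$ is detectable over $\mathcal Z_{p,H}$ if and only if
\begin{itemize}
\item[(C1)] $\kappa_n=O(1)$, and
\item[(C2)] $\max\{w_{n,r}:2^r\ge\varepsilon n\}\to0$ for every $\varepsilon>0$, where $\max\emptyset=0$.
\end{itemize}
If both hold, the null rejection probability can be made to tend to zero. If (C2) holds and (C1) fails, then every consistent sequence of tests has $\limsup_n\E\phi_n(Z)=1$ for some ergodic $Z\in\mathcal Z_{p,H}$.
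\end{theorem}

\begin{example}[One distinguished CP]
Taking a single nonzero weight shows exactly how far \eqref{eq:old} can be relaxed when, as in Cheng and Chan (2024), the condition is placed on one CP.

\begin{corollary}[Spacing and size]\label{cor:single}
Let $3\le M_n=o(n)$, $1\le s_n\le n/4$ and $d_n>0$. Consider the alternative that $M\le M_n$ and some $j$ has $\ell_j\ge s_n$ and $|\Delta_j|\ge\sigma d_n$. It is detectable under Assumption \ref{as:fclt} if and only if $s_nd_n^2\to\infty$ and $\liminf_n s_nd_n/\sqrt n>0$.
\end{corollary}
\end{example}

\begin{example}[Higher moments and long-range dependence]
With equal weights and $pH>1$, the boundary no longer depends on the number of CPs. It is also attainable when the Hurst parameter is unknown.

\begin{corollary}[Boundary for $pH>1$]\label{cor:pH}
Let $pH>1$, $3\le M_n=o(n)$ and $\rho_n>0$. The alternative
\[
M\le M_n,\qquad\sum_{j=1}^M\frac{\ell_j}{n}\bigg(\frac{\ell_j^{1-H}|\Delta_j|}{\sigma}\bigg)^p\ge\rho_n
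\]
is detectable over $\mathcal Z_{p,H}$ if and only if $\liminf_n\rho_n/\log n>0$. If this holds and $M_n\le n^{1-\eta}$ for a given $\eta>0$, the tests can be chosen independently of $H$.
\end{corollary}
\end{example}

\section{Discussion and implementation}\label{sec:discussion}

\subsection{Comparison with existing methods}

Kutta et al.\ (2025) locate CPs satisfying $\ell_j^{1-\beta}|\Delta_j|\gg n^{1/2-\beta}$ under an invariance principle in the H\"older space of order $\beta$. Their noise may be non-stationary and Banach-valued. The ordinary invariance principle is the case $\beta=0$, where their condition implies (a) of Theorem \ref{thm:test}. Condition (b) allows the individual values $\ell_j|\Delta_j|$ to be smaller by a factor of order $(M/\log n)^{1/2}$ when $M\ge\log n$. For sub-Gaussian noise, K\"ohne and Mies (2025) detect a segment of length $\ell$ once $\ell\Delta^2\gg\log(en/\ell)$. For one short segment this is a lower threshold than ours, obtained under a stronger assumption. By Corollary \ref{cor:single}, it is unattainable under Assumption \ref{as:fclt}.

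M\"uller (2011) studied efficiency among tests that are valid for all sequences of models with a given weak limit. Definition \ref{def:detect} asks for less, namely validity for each fixed stationary noise. This is why signals invisible in the weak limit can be detected. It also means that the lower bound must exhibit one stationary sequence that imitates the alternative at infinitely many sample sizes. The bound concerns tests that are consistent throughout the noise class. It does not limit the power at one particular noise law.

Several ingredients have earlier sources. The symmetric local contrasts are those of Cheng and Chan (2024), placed on a dyadic grid as in Ra\v{c}kauskas and Suquet (2004). Maximizing a sum over disjoint intervals is related to the statistics of Antoch and Jaru\v{s}kov\'a (2013) and to the $p$-variation test of Norvai\v{s}a and Ra\v{c}kauskas (2019). The normalizer combines medians of block differences (Wu and Zhao, 2007) with averaging over block lengths (Peligrad and Shao, 1994). Adding up sparse coboundaries, as in our lower bound, is an established way to build counterexamples to invariance principles; see Giraudo and Voln\'y (2014).

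\subsection{Computation and critical values}

The set $\mathcal W_n$ has fewer than $12n$ windows, whose endpoints lie on a grid of $O(n)$ points. For $c\in\{0,\lambda\}$, put $F_c(0)=0$ and
\[
F_c(x)=\max\Big[F_c(x^-),\ \max_{(t,\delta)\in\mathcal W_n:\,t+\delta=x}\big\{F_c(t-\delta)+(\nabla_{t,\delta}C_n)^2/V_n-c\big\}\Big],
\]
where $x^-$ is the grid point preceding $x$. The second term of \eqref{eq:T} equals $\max\{F_\lambda(1),F_0(1)-\lambda\log n\}$. A weighted median can be found in linear time, so $T_n$ costs $O(n)$ operations, compared with $O(n^2)$ for $T_n^{(C)}$. Quantiles of $\mathbb T_\lambda$ can be simulated with the same recursion. The weights in \eqref{eq:V} leave the shortest windows slowly as $n$ grows, and we make no claim that $T_n$ shares the finite-sample size accuracy of $T_n^{(C)}$.

\section{Conclusion}

Under Assumption \ref{as:fclt}, (i) an asymptotically pivotal multiple-CP test needs neither trimming nor a minimal spacing, (ii) the energy needed for detection is of order $\min(M,\log n)$, provided that it diverges, and (iii) no valid test can lower this order. Theorem \ref{thm:general} gives the corresponding answer for all weightings of the spacings, for higher moments and for long memory. Finite-sample calibration and rank-based versions remain to be studied.

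\appendix
\section{Proofs of theorems}

Throughout, $Z\in\mathcal Z_{p,H}$. Decompose $\xi=\xi^\mu+\xi^Z$ and $D(t,\delta):=n^{1/2}\nabla_{t,\delta}C_n=D^\mu(t,\delta)+D^Z(t,\delta)$ into mean and noise parts. Put
\[
a(t,\delta)=\frac{D^\mu(t,\delta)}{\sigma(n\delta)^H},\qquad u(t,\delta)=\frac{D^Z(t,\delta)}{\sigma(n\delta)^H}.
\]
We omit the arguments inside sums over windows. For a given $\delta$, the sum $\sum_t$ runs over the $1/\delta-1$ centers. The sum $\sum_\delta$ runs over the at most $\log_2(6n)$ half-widths in $\mathcal W_n$. Every packing satisfies $\sum_A\delta\le1/2$.

The variables $\zeta_k=\BM_H(k+1)-2\BM_H(k)+\BM_H(k-1)$ form a stationary Gaussian sequence with variance $4-4^H$ and correlations tending to zero. The median of $|\zeta_1|$ is $z_H=z(4-4^H)^{1/2}$.

\begin{lemma}\label{lem:signal}
For $j=1,\ldots,M$, let $\delta_j$ be a half-width with $1/6<n\delta_j\le\ell_j/3$, and let $t_j$ be a multiple of $\delta_j$ nearest to $k_j/n$. Then the windows $(t_j,\delta_j)$ form a packing in $\mathcal W_n$, and $|D^\mu(t_j,\delta_j)|\ge n\delta_j|\Delta_j|/2$.
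\end{lemma}

\begin{proof}
Since $|nt_j-k_j|\le n\delta_j/2$, the interval $(nt_j-n\delta_j,nt_j+n\delta_j)$ lies in $(k_j-\ell_j/2,k_j+\ell_j/2)$. The latter intervals are disjoint subsets of $(0,n)$. On the $j$th one, $\xi^\mu(x)$ is an affine function plus $\Delta_j(x-k_j)_+$. Hence $D^\mu(t_j,\delta_j)=\Delta_j(n\delta_j-|nt_j-k_j|)$.
\end{proof}

\begin{lemma}\label{lem:noise}
The function $\tau(x)=\sup_n\max_{\mathcal W_n}\E(|u|^p-x)_+$ is finite for $x\ge0$ and tends to zero as $x\to\infty$. For any weights $v(\delta)\ge0$ and any family $\mathcal A$ of packings in $\mathcal W_n$,
\begin{equation}\label{eq:trunc}
\E\max_{A\in\mathcal A}\sum_Av(\delta)\delta|u|^p\le x\max_{A\in\mathcal A}\sum_Av(\delta)\delta+\tau(x)\sum_\delta v(\delta).
\end{equation}
\end{lemma}

\begin{proof}
An increment of $\xi^Z$ over an interval of length $n\delta>1/6$ is a sum of at most $n\delta$ consecutive $Z_i$'s plus at most two fractional terms. So $|u|$ is bounded by a sum of at most six variables, each distributed as $6|S_k|/(\sigma k^H)$ for some $k\ge1$. Hence the variables $|u|^p$ are uniformly integrable. For \eqref{eq:trunc}, use $|u|^p\le x+(|u|^p-x)_+$ and extend the sum of the second terms to all of $\mathcal W_n$.
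\end{proof}

\begin{lemma}\label{lem:lln}
Let $g$ have finitely many discontinuities, with $|g(x)|\le C(1+|x|^p)$ and $\E g(\zeta_1)=0$. Let $b_n\to\infty$. There are $e_n\to0$ such that, for all half-widths with $b_n\le n\delta\le n/b_n$ and all real numbers $c_t$,
\begin{equation}\label{eq:lln}
\E\Big|\delta\sum_tc_t\,g\{u(t,\delta)\}\Big|\le e_n\Big(\delta\sum_tc_t^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma(h)$ be the autocovariance function of $\{g(\zeta_k)\}$, and put $\Gamma_K=\sum_{|h|<K}|\gamma(h)|$. The Hermite expansion of $g$ gives $|\gamma(h)|\le\gamma(0)|\operatorname{Corr}(\zeta_1,\zeta_{1+|h|})|$. Therefore $\Gamma_K=o(K)$.

Fix $K$. Let $u_1,\ldots,u_K$ be the values of $u$ at $K$ consecutive centers, using the noise beyond time $n$ if necessary. Consider any sequence of positions and of half-widths with $n\delta\ge b_n$. By stationarity, we may assume that the first window starts at a time in $[0,1)$ on the observation scale. The invariance principle, with the continuity and self-similarity of $\BM_H$, shows that $(u_1,\ldots,u_K)$ converges in distribution to $(\zeta_1,\ldots,\zeta_K)$. The variables $g(u_k)$ are uniformly integrable by the proof of Lemma \ref{lem:noise}. By compactness of the unit sphere in $\mathbb R^K$,
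\[
\sup_{\|c\|=1}\E\Big|\sum_{k=1}^Kc_kg(u_k)\Big|\le\sup_{\|c\|=1}\E\Big|\sum_{k=1}^Kc_kg(\zeta_k)\Big|+o(1)\le\Gamma_K^{1/2}+o(1).
\]
The $o(1)$ term is uniform in the position and the half-width, since the sequence was arbitrary.

Now split the centers into groups of $K$ consecutive ones, padding the last group with zero coefficients. For large $n$ we have $K\delta\le1$, so there are at most $2/(K\delta)$ groups. By the triangle and Cauchy--Schwarz inequalities, the left side of \eqref{eq:lln} is at most
\[
\{\Gamma_K^{1/2}+o(1)\}(2/K)^{1/2}\Big(\delta\sum_tc_t^2\Big)^{1/2}.
\]
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

We record a consequence. Fix $x>0$, and let $F_{n,\delta}(x)$ be the proportion of centers $t$ with $|D(t,\delta)|\le x\sigma(n\delta)^H$. There are at least $1/(2\delta)$ centers, and $D^\mu\ne0$ for at most $2M$ of them. Applying Lemma \ref{lem:lln} to a centered indicator gives
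\begin{equation}\label{eq:edf}
\E\big|F_{n,\delta}(x)-\pr(|\zeta_1|\le x)\big|\le2e_n+4M\delta,\qquad b_n\le n\delta\le n/b_n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Here $p=2$ and $H=1/2$. We first show that $V_n\to\sigma^2$ in probability when $0\le M\le n^{1-\eta}$, where we may assume $\eta\le1$. In \eqref{eq:V}, the half-width $\delta$ has total weight $(1-\delta)/\log(n\delta)$. These weights sum to a quantity of exact order $\log\log n$. Those with $n\delta<\log n$ contribute $O(\log\log\log n)$, and those with $n\delta>n^{\eta/2}$ contribute $O(1)$. For the others, \eqref{eq:edf} applies with $b_n=\log n$ and $M\delta\le n^{-\eta/2}$. So the weighted empirical distribution function of $|D|/(\sigma\sqrt{n\delta})$ converges pointwise in probability to that of $|\zeta_1|$. The latter has the unique median $\sqrt2z$, and the claim follows.

(i) Under $H_0$, the process $f_n=C_n/\sqrt{V_n}$ converges weakly in $C[0,1]$ to the bridge $\BM(t)-t\BM(1)$. The second term of \eqref{eq:T} is the larger of
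\[
\Psi_n(f_n)=\max_A\sum_A\{(\nabla_{t,\delta}f_n)^2-\lambda\}\ge0
\qquad\text{and}\qquad
\frac{\sigma^2}{V_n}\max_A\sum_A\delta u^2-\lambda\log n .
\]
By \eqref{eq:trunc} with $v\equiv1$, we have $\E\max_A\sum_A\delta u^2\le x+\tau(x)\log_2(6n)$ for every $x$. This expectation is thus $o(\log n)$, and the second quantity tends to $-\infty$ in probability.

Define $\Psi$ in the same way as $\Psi_n$, with the supremum taken over all packings. Suppose that $g_n\to g$ in $C[0,1]$. By equicontinuity, there is $\delta_0>0$ such that $(\nabla_{t,\delta}g_n)^2<\lambda$ and $(\nabla_{t,\delta}g)^2<\lambda$ whenever $\delta<\delta_0$. Removing such windows from a packing can only increase its value, and only finitely many windows have $\delta\ge\delta_0$. Hence $\Psi(g)<\infty$ and $\Psi_n(g_n)\to\Psi(g)$. Since $\nabla_{t,\delta}$ vanishes on affine functions, the extended continuous mapping theorem gives the limit $\mathbb T_\lambda$.

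To exclude atoms, let $\psi(t)=\sqrt3\,t^2/2$ and $N=\int_0^1\psi'\,d\BM$. Then $N$ is standard normal and independent of $\BM-N\psi$. Condition on the latter process. The term $\Psi(\BM)$ is a finite convex function of $N$. For each $t\in(0,1)$, the function $\{\BM(t)-t\BM(1)\}^2$ is strictly convex in $N$, because $\psi(t)\ne t\psi(1)$. The maximum over $t$ is always attained in $(0,1)$, so it is strictly convex too. Thus $\mathbb T_\lambda$ takes each value for at most two values of $N$, and it has no atoms.

(ii) Both terms of \eqref{eq:T} are nonnegative. Under (a) the first diverges, because the noise part of $C_n$ is uniformly $O_p(1)$. Under (b), take the packing $A$ of Lemma \ref{lem:signal} with $\ell_j/6<n\delta_j\le\ell_j/3$. Then $|A|=M$ and
\[
\sum_A\frac{(D^\mu)^2}{n\sigma^2}\ge\frac{\mathcal E_n}{144},\qquad
\E\sum_A\frac{(D^Z)^2}{n\sigma^2}=\sum_A\delta\,\E u^2\le\tau(0).
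\]
Minkowski's inequality and $\mathcal E_n\to\infty$ yield $T_n\ge\{1/144-1/150-o_p(1)\}\mathcal E_n$, which diverges in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Step 1: the test.} Assume (C1) and (C2). For each index $r$, let $\delta^{(r)}$ be the half-width with $2^r/6<n\delta^{(r)}\le2^r/3$. Set $v(\delta^{(r)})=w_{n,r}$, and $v=0$ at the other half-widths. By (C2), $\max_{\delta>\varepsilon}v(\delta)\to0$ for each $\varepsilon>0$. We can therefore choose $b_n\to\infty$ so slowly that
\[
b_n^2/n\to0,\qquad M_nb_n/n\to0,\qquad\max_{\delta>1/b_n}v(\delta)\to0 .
\]
Split $v=v_1+v_2+v_3$ into parts with disjoint supports, as follows. The part $v_3$ consists of the weights left out of $\kappa_n$. Thus $v_3\le\kappa_n/M_n$, and $v_3=0$ unless $pH=1$. The part $v_1$ consists of the other weights with $b_n\le n\delta\le n/b_n$. The part $v_2$ is the remainder, so that $\sum_\delta(v_1+v_2)=\kappa_n$.

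Let $\hat\sigma$ be the median over $t$ of $|D(t,\delta)|/\{z_H(n\delta)^H\}$, at the half-width with $b_n\le n\delta<2b_n$. By \eqref{eq:edf}, $\hat\sigma\to\sigma$ in probability whenever $M\le M_n$. Put $y=D/\{\hat\sigma(n\delta)^H\}$. Then
\begin{equation}\label{eq:y}
y=\{1+o_p(1)\}(a+u)\quad\text{uniformly over }\mathcal W_n .
\end{equation}
With $\mathfrak m=\E|\zeta_1|^p$, define
\[
Q_n=\sum_{\mathcal W_n}v_1\delta(|y|^p-\mathfrak m),\qquad
R_n=\max_{|A|\le M_n}\sum_A(v_2+v_3)\delta|y|^p,
\]
where $A$ ranges over packings in $\mathcal W_n$. There is $c_p\in(0,1]$ such that, for all real $a$ and $u$,
\begin{equation}\label{eq:convex}
|u+a|^p\ge|u|^p+p|u|^{p-2}ua+c_p|a|^p .
\end{equation}
Indeed, by homogeneity it suffices to take $a=1$. The Taylor remainder is then $p(p-1)\int_0^1(1-s)|u+s|^{p-2}ds$, which is bounded away from zero. The test rejects when $\max(Q_n,R_n)>c_p12^{-p}/4$.

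\emph{Step 2: validity.} Let $R_n^Z$ be $R_n$ with $u$ in place of $y$. Every packing with $|A|\le M_n$ satisfies
\[
\sum_Av_2\delta\le\kappa_nM_nb_n/n+\max_{\delta>1/b_n}v(\delta)\to0 .
\]
Letting $n\to\infty$ and then $x\to\infty$ in \eqref{eq:trunc}, we see that the contribution of $v_2$ to $R_n^Z$ is $o_p(1)$.

For $v_3$ we may assume $p=2$ and $H=1/2$. Let $\omega_n$ be the modulus of continuity of $t\mapsto\xi^Z(nt)/(\sigma\sqrt n)$, so that $\delta u^2\le4\omega_n(\delta)^2$. A packing has at most $1/\varepsilon$ windows with $\delta>\varepsilon$. So the contribution of $v_3$ is at most
\[
4\kappa_n\omega_n(\varepsilon)^2+4\varepsilon^{-1}\omega_n(1)^2\max_{\delta>\varepsilon}v(\delta).
\]
By tightness, letting $n\to\infty$ and then $\varepsilon\to0$ shows that this contribution is also $o_p(1)$. Hence $R_n^Z=o_p(1)$. Lemma \ref{lem:lln} with $g(x)=|x|^p-\mathfrak m$ gives
\begin{equation}\label{eq:Qnull}
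\E\Big|\sum_{\mathcal W_n}v_1\delta(|u|^p-\mathfrak m)\Big|\le e_n\kappa_n\to0 .
\end{equation}
Under $H_0$ we have $a=0$, so $Q_n$ and $R_n$ are both $o_p(1)$ by \eqref{eq:y}. The null rejection probability tends to zero.

\emph{Step 3: consistency.} Take any sequence of mean vectors in the alternative, and put $N_n=\sum_{\mathcal W_n}v_1\delta|a|^p$. Lemma \ref{lem:lln} with $g(x)=|x|^{p-2}x$ gives
\[
\E\Big|\sum_{\mathcal W_n}v_1\delta\,a|u|^{p-2}u\Big|\le e_n\sum_\delta v_1\Big(\delta\sum_ta^2\Big)^{1/2}\le e_n(\kappa_n+N_n),
\]
because $(\delta\sum_ta^2)^{1/2}\le(\delta\sum_t|a|^p)^{1/p}\le1+\delta\sum_t|a|^p$. Together with \eqref{eq:y}--\eqref{eq:Qnull}, this yields
\begin{equation}\label{eq:Qalt}
Q_n\ge c_pN_n-o_p(1+N_n).
\end{equation}
Apply Lemma \ref{lem:signal} with $\delta_j=\delta^{(r)}$, where $r$ attains the $j$th maximum in \eqref{eq:wenergy}. The resulting packing $A$ has $|A|\le M_n$ and
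\[
\sum_Av\,\delta|a|^p\ge2^{-p}\,6^{-1-p(1-H)}\,\mathcal E_n^{(w)}\ge12^{-p},
\]
since $pH\ge1$. Thus, for each $n$, either $N_n\ge12^{-p}/2$ or $\sum_A(v_2+v_3)\delta|a|^p\ge12^{-p}/2$. In the first case, \eqref{eq:Qalt} gives $Q_n\ge\{c_p-o_p(1)\}N_n$. In the second, Minkowski's inequality and $R_n^Z=o_p(1)$ give $R_n\ge12^{-p}/2-o_p(1)$. So the rejection probability tends to one. As the sequence of means was arbitrary, the convergence is uniform over the alternative.

\emph{Step 4: necessity of (C2).} If (C2) fails, there is $\varepsilon>0$ such that, for infinitely many $n$, some $r$ has $2^r\ge\varepsilon n$ and $w_{n,r}\ge\varepsilon$. Let $Z$ be standard fractional Gaussian noise, so $\sigma=1$. For a large constant $C$ and these $n$, the vector $\mu_i=Cn^{H-1}\mathbf 1\{i>\lfloor n/2\rfloor\}$ belongs to the alternative.

The spectral density of $Z$ is a positive multiple of $(1-\cos\omega)\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2H}$, and so is at least $c|\omega|^{1-2H}$ on $[-\pi,\pi]$ for some $c>0$. Let $\Sigma$ be the covariance matrix of $(Z_1,\ldots,Z_n)$. By Parseval's identity and the Cauchy--Schwarz inequality,
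\[
\mu^\top\Sigma^{-1}\mu=\sup_{x\ne0}\frac{(x^\top\mu)^2}{x^\top\Sigma x}\le C'n^{2H-2}\int_0^\pi\min(n,\omega^{-1})^2\,\omega^{2H-1}\,d\omega=O(1).
\]
By the Neyman--Pearson lemma, the power of a valid test against $\mu$ stays bounded away from one.

\emph{Step 5: a stationary process that imitates the alternative.} Suppose that (C2) holds and (C1) fails. We work along a subsequence on which $\kappa_n\to\infty$, and write $w_r=w_{n,r}$. Let $I$ be the set of indices summed in $\kappa_n$. Put
\[
K_r=\big\lfloor\min\{(M_n-1)/2,\ (n/2^r)^{1/2}\}\big\rfloor\ge1,\qquad
J=\{r\in I:\ w_rK_r(n/2^r)^{pH-1}\ge\kappa_n^{1/2}\}.
\]
Then
\[
\sum_{r\in I\setminus J}w_r\le\kappa_n^{1/2}\sum_{r\in I}K_r^{-1}(2^r/n)^{pH-1}=O(\kappa_n^{1/2}).
\]
For $pH>1$, the last sum is bounded by a geometric series. For $pH=1$, it is bounded because $|I|\le M_n$ and $K_r^{-1}\le6/M_n+2(2^r/n)^{1/2}$. Hence $\bar w:=\sum_{r\in J}w_r\to\infty$.

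For $r\in J$, define $h_r=2^{rH}\{n/(w_rK_r2^r)\}^{1/p}$, and let $L=\max_{r\in J}2K_r2^r$. We have
\begin{equation}\label{eq:small}
\max_{r\in J}h_r=o(n^H),\qquad L=o(n).
\end{equation}
The first relation holds because $(h_r/n^H)^p\le\kappa_n^{-1/2}$ on $J$. For the second, note that $\kappa_n^{1/2}\le w_r(n/2^r)^{pH-1/2}$ on $J$. By (C2), this forces $\max_J2^r/n\to0$, and $L\le2n\max_J(2^r/n)^{1/2}$.

Take a stationary renewal process on $\mathbb Z$ whose gaps equal $n$ or $n+1$ with probability $1/2$ each. Mark its points independently, using the mark $r\in J$ with probability $w_r/\bar w$. At a point $\nu$ with mark $r$, start the sawtooth
\[
G_{\nu+k}=h_r2^{-r}\operatorname{dist}(k,2^{r+1}\mathbb Z),\qquad0\le k\le2K_r2^r .
\]
Set $G=0$ elsewhere. For large $n$ the sawteeth do not overlap, and $G$ is bounded and stationary. It has the following four properties.

First, with probability $(n-3L+1)/(n+1/2)\to1$ there is a renewal point in $[L,n-2L]$. On this event, only its sawtooth meets $[0,n]$. The vector $(G_i-G_{i-1})_{i=1}^n$ then has $2K_r+1\le M_n$ CPs, each with spacing $2^r$ and absolute size at least $h_r2^{-r}$. For $\sigma=1$, its energy \eqref{eq:wenergy} is at least $K_rw_r(2^r/n)(h_r2^{-rH})^p=1$. Therefore
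\begin{equation}\label{eq:P1}
\pr\{(G_i-G_{i-1})_{i=1}^n\text{ belongs to the alternative}\}\to1 .
\end{equation}
Second, each integer is a renewal point with probability at most $1/n$, so
\begin{equation}\label{eq:P2}
\pr(G_k\ne0\text{ for some }0\le k\le m)\le(m+L+1)/n .
\end{equation}
Third, for each $\varepsilon>0$ and all large $n$,
\begin{equation}\label{eq:P3}
\sup_{m\ge1}\pr\Big(\max_{0\le k\le m}|G_k-G_0|>\varepsilon m^H\Big)\le\varepsilon .
\end{equation}
For $m\le\varepsilon n/2$ this follows from \eqref{eq:P2}. For larger $m$ the event is empty, by \eqref{eq:small}.

Fourth, write $G=\sum_{r\in J}G^{(r)}$ according to the marks. At most two of the differences $G_m^{(r)}-G_0^{(r)}$ are nonzero. The $r$th is nonzero with probability at most $4K_r2^rw_r/(n\bar w)$, and its absolute value is at most $h_r\min(1,m2^{-r})$. By the definition of $h_r$, for all $m\ge1$,
\begin{equation}\label{eq:P4}
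\E|G_m-G_0|^p\le\frac{2^{p+1}}{\bar w}\sum_{r\ge0}2^{rpH}\min(1,m2^{-r})^p\le\frac{C_{p,H}}{\bar w}\,m^{pH}.
\end{equation}

\emph{Step 6: necessity of (C1).} Let $\phi_n$ be consistent for every noise in $\mathcal Z_{p,H}$. Let $Z^{[0]}$ be standard fractional Gaussian noise and $n_0=1$. For $q=1,2,\ldots$, we choose $n_q>n_{q-1}$ in the subsequence, take an independent process $G^{[q]}$ from Step 5 with $n=n_q$, and set
\[
Z_i^{[q]}=Z_i^{[q-1]}+G_i^{[q]}-G_{i-1}^{[q]} .
\]
The added sequence has mean zero and bounded partial sums. So each $Z^{[q]}$ belongs to $\mathcal Z_{p,H}$ with $\sigma=1$. We take $n_q$ so large that, for all $m\ge1$,
\begin{align}
\|G_m^{[q]}-G_0^{[q]}\|_p&\le2^{-q}m^H,\label{eq:I1}\\
\pr\Big(\max_{0\le k\le m}|G_k^{[q]}-G_0^{[q]}|>2^{-q}m^H\Big)&\le2^{-q},\label{eq:I2}\\
\pr(G_k^{[q]}\ne0\text{ for some }0\le k\le n_{q-1})&\le2^{-q},\label{eq:I3}\\
\E\phi_{n_q}(Z^{[q]})&\ge1-2^{-q}.\label{eq:I4}
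\end{align}
The first three requirements can be met by \eqref{eq:P4}, \eqref{eq:P3} and \eqref{eq:P2}, respectively. For the fourth, condition on $G^{[q]}$ and regard its increments as a mean vector. Then use \eqref{eq:P1} and consistency at the fixed noise $Z^{[q-1]}$.

By \eqref{eq:I1} with $m=1$, the limit $Z_i^*=\lim_qZ_i^{[q]}$ exists almost surely and in $L^p$. It defines a stationary sequence with mean zero. Let $S_m^*$ and $S_m^{[q]}$ be the partial sums. Summing \eqref{eq:I1} and \eqref{eq:I2} over the later stages gives, for all $m$ and $q$,
\[
\|S_m^*-S_m^{[q]}\|_p\le2^{-q}m^H,\qquad
\pr\Big(\max_{k\le m}|S_k^*-S_k^{[q]}|>2^{-q}m^H\Big)\le2^{-q}.
\]
Since $q$ is arbitrary, the first bound transfers uniform integrability to $Z^*$, and the second transfers the weak limit $\BM_H$. Hence $Z^*\in\mathcal Z_{p,H}$.

Each $G^{[q]}$ is a function of a stationary irreducible aperiodic finite Markov chain, whose state is the current gap, its mark and the time since the last renewal. So $G^{[q]}$ is mixing in the ergodic-theoretic sense, as is $Z^{[0]}$. Countable products and factors preserve mixing, so $Z^*$ is ergodic.

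Finally, by \eqref{eq:I3}, the sequences $Z^*$ and $Z^{[q]}$ agree on $\{1,\ldots,n_q\}$ with probability at least $1-2^{-q}$. By \eqref{eq:I4}, $\E\phi_{n_q}(Z^*)\ge1-2^{1-q}\to1$. Thus the tests are not valid at $Z^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boundary}]
Take $p=2$, $H=1/2$ and equal weights $w_{n,r}=c/\rho_n$. Then $c\mathcal E_n/(4\rho_n)\le\mathcal E_n^{(w)}\le c\mathcal E_n/\rho_n$. So the alternative of Theorem \ref{thm:boundary} contains that of Theorem \ref{thm:general} with $c=1$, and is contained in that with $c=4$. For either value, (C2) states that $\rho_n\to\infty$. Moreover, $\kappa_n=c\min(M_n,\lfloor\log_2n\rfloor)/\rho_n$, so (C1) is the second condition in \eqref{eq:boundary}. All assertions now follow from Theorem \ref{thm:general}.
\end{proof}

\section{Proofs of corollaries}

\begin{proof}[Proof of Corollary \ref{cor:single}]
Take $p=2$ and $H=1/2$ in Theorem \ref{thm:general}. The alternative is contained in the one whose only nonzero weight is $4n/(s_nd_n)^2$, at $r=\lfloor\log_2s_n\rfloor$. It contains the one with at most three CPs whose only nonzero weight is $n/\{12(s_nd_n)^2\}$, at $r=\lceil\log_2s_n\rceil$. Indeed, in the latter case some term of \eqref{eq:wenergy} is at least $1/3$, and $s_n\le2^r<2s_n$.

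For both choices, (C1) states that $\liminf s_nd_n/\sqrt n>0$. Condition (C2) states that $s_nd_n^2\to\infty$ along every subsequence on which $s_n/n$ is bounded away from zero. Along subsequences with $s_n/n\to0$, this divergence already follows from (C1).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pH}]
Since $1+p(1-H)\le p$, the alternative lies between those of Theorem \ref{thm:general} with equal weights $1/\rho_n$ and $2^p/\rho_n$. For both, (C1) states that $\log n=O(\rho_n)$, which implies (C2). This proves the first assertion.

For the second, let $s(\delta)$ be the median over $t$ of $|D(t,\delta)|$. Choose half-widths with $n\delta'\asymp n^{\eta/3}$ and $n\delta''\asymp n^{\eta/2}$. By \eqref{eq:edf}, $s(\delta)=\{1+o_p(1)\}\sigma z_H(n\delta)^H$ at both of them. Hence
\[
\hat H:=\frac{\log\{s(\delta'')/s(\delta')\}}{\log(\delta''/\delta')}=H+o_p(1/\log n).
\]
It follows that $s(\delta')(\delta/\delta')^{\hat H}/z_{\hat H}=\{1+o_p(1)\}\sigma(n\delta)^H$ uniformly over $\mathcal W_n$. In Step 1 above, use this quantity in place of $\hat\sigma(n\delta)^H$, and evaluate $\mathfrak m$ at $\hat H$. Accept $H_0$ on the event, of vanishing probability, that these quantities are undefined. The resulting test does not involve $H$. Relation \eqref{eq:y} still holds, and the change in $\mathfrak m$ alters $Q_n$ by $o_p(1)$. So Steps 2 and 3 apply unchanged.
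\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Antoch, J. and Jaru\v{s}kov\'a, D. (2013) Testing for multiple change points. \emph{Comput. Statist.}, \textbf{28}, 2161--2183.
\item Cheng, C. H. and Chan, K. W. (2024) A general framework for constructing locally self-normalized multiple-change-point tests. \emph{J. Bus. Econ. Statist.}, \textbf{42}, 719--731. Theorem numbers refer to arXiv:2205.00304 (May 2022).
\item Giraudo, D. and Voln\'y, D. (2014) A strictly stationary $\beta$-mixing process satisfying the central limit theorem but not the weak invariance principle. \emph{Stochastic Process. Appl.}, \textbf{124}, 3769--3781.
\item Heinrichs, F. and Mies, F. (2026) Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.
\item K\"ohne, J. and Mies, F. (2025) At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
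\item Kutta, T., Dette, H. and Wang, S. (2025) Multiscale change point detection for functional time series. arXiv:2511.06870.
\item Lobato, I. N. (2001) Testing that a dependent process is uncorrelated. \emph{J. Amer. Statist. Assoc.}, \textbf{96}, 1066--1076.
\item M\"uller, U. K. (2011) Efficient tests under a weak convergence assumption. \emph{Econometrica}, \textbf{79}, 395--435.
\item Norvai\v{s}a, R. and Ra\v{c}kauskas, A. (2019) Uniform asymptotic normality of weighted sums of short-memory linear processes. arXiv:1909.11434.
\item Peligrad, M. and Shao, Q.-M. (1994) Self-normalized central limit theorem for sums of weakly dependent random variables. \emph{J. Theoret. Probab.}, \textbf{7}, 309--338.
\item Ra\v{c}kauskas, A. and Suquet, C. (2004) H\"older norm test statistics for epidemic change. \emph{J. Statist. Plann. Inference}, \textbf{126}, 495--520.
\item Shao, X. and Zhang, X. (2010) Testing for change points in time series. \emph{J. Amer. Statist. Assoc.}, \textbf{105}, 1228--1240.
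\item Wu, W. B. and Zhao, Z. (2007) Inference of trends in time series. \emph{J. R. Statist. Soc. B}, \textbf{69}, 391--410.
\item Zhang, T. and Lavitas, L. (2018) Unsupervised self-normalized change-point testing for time series. \emph{J. Amer. Statist. Assoc.}, \textbf{113}, 637--648.
\item Zhao, Z., Jiang, F. and Shao, X. (2022) Segmenting time series via self-normalisation. \emph{J. R. Statist. Soc. B}, \textbf{84}, 1699--1725.
\end{list}}

\end{document}
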